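# Equivariant Heterogeneous Layers over Semirings: Two, Three, or Inverse-Ackermann Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for data with several kinds of entities and relations use layers that commute with permutations within each node type. Over the reals, every such linear layer can be evaluated at linear cost by one round of pooling and one of broadcasting. This description needs subtraction, so it fails for aggregations such as the maximum and log-sum-exp. We determine what replaces it over every commutative semiring. The least number of rounds compatible with linear cost is two for rings, and three for products of a ring with a nonzero idempotent semiring. For every other semiring it is $(2+o(1))\alpha(N)$, where $N$ counts input and output entries and $\alpha$ is the inverse Ackermann function. The classification holds for dense hypergraphs of bounded order and for graphs with arbitrary sparsity patterns. Its first two cases also hold for sparse hypergraphs.

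## 1 Introduction

A bibliographic database links authors to publications and publications to venues. Each relation can be stored as a tensor whose axes are indexed by nodes. The numbering of the nodes is arbitrary, so a layer that maps one relation to another should be equivariant to renumbering within each type.

The paper *Equivariant Heterogeneous Graph Networks* (Anonymous, n.d.), which we call EHGN, describes all real linear layers with this property. Its Theorem 6.1 states that they are spanned by maps that extract a hyper-diagonal, pool, broadcast, and place the result on a hyper-diagonal. The theorem is useful because it is also an algorithm: every layer takes two rounds of aggregation and linear work.

EHGN also proposes aggregating by maxima, and does so in two experiments, but its theorem covers only real sums. Other aggregations become linear when the scalars are changed. The maximum is addition in the max-plus semiring, and log-sum-exp is addition of nonnegative reals in logarithmic coordinates. In both cases the four operations miss some equivariant layers.

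In this paper we allow any commutative semiring of scalars and ask how many rounds are needed to compute all equivariant layers at linear cost. There are exactly three answers.

| Class | Scalars | Examples | Optimal rounds |
|---|---|---|---|
| I | rings | $\mathbb R$, $\mathbb Z$ | $2$ |
| II | (ring, possibly zero) $\times$ (nonzero idempotent semiring) | max-plus, Boolean | $3$ |
| III | all others | log-sum-exp, $\mathbb N$, truncated counts | $(2+o(1))\alpha(N)$ |

EHGN's theorem is the case $\mathbb R$ of the first row. We prove the table in both settings for which EHGN describes an implementation: dense hypergraphs and sparse graphs. One case beyond these stays open. In class III, when input and output are both sparse and both have order at least three, our cost exceeds the linear bound by a polylogarithmic factor.

## 2 Related Work

### 2.1 Equivariant Layers

Real equivariant linear maps were described for sets by Zaheer et al. (2017), and for tensors by Maron et al. (2018), whose orbit argument we reuse. Pool-and-broadcast forms appear in Albooyeh et al. (2019) and in EHGN. Godfrey et al. (2023) obtain fast layers from the partition algebra. Our treatment of rings is the familiar change of basis underlying these forms. Smets et al. (2024) use semiring-linear maps as trainable layers.

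### 2.2 Computation Without Subtraction

Jukna & Sergeev (2013) survey linear circuits over the Boolean semiring, $\mathbb N$ and $\mathbb F_2$. Valiant (1986) computes all leave-one-out sums with linearly many additions.

The closest work is that of Kaski et al. (2012). For every $q$-subset of $[n]$, they sum over all $p$-subsets disjoint from it, using $O((n^p+n^q)\log n)$ additions in logarithmically many levels. They do not treat sparse families or the optimal depth. Kulikov et al. (2019) multiply by an $N\times N$ zero-one matrix with $z$ zeros at cost $O(N+z)$. This does not give linear cost for graph layers, where $z$ can be quadratic. For Boolean queries with disequalities, Abo Khamis et al. (2019) apply colour coding (Alon et al., 1995) with a logarithmic overhead.

We borrow several techniques.

- The three-round construction is colour coding with polynomially many colours, using polynomial codes in the manner of Kautz & Singleton (1964).
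- The Ackermann recursion in Lemma A.1(a) is the one used for range and prefix sums (Yao, 1982; Chandra et al., 1985).
- Random ordering to avoid short ranges, as in Lemma A.2, is due to Kulikov et al. (2019).
- Lemma B.3 adapts the method of Dolev et al. (1983) and Pudlák (1994), who also combines it with rank bounds over fields.

To our knowledge, the classification is new, as are the rank bound over general semirings (Lemma B.2) and the linear-cost construction for sparse graphs (Lemma A.3).

## 3 The Model

### 3.1 Notation

The nodes form disjoint nonempty sets $V_1,\dots,V_d$, one per type, with $n$ nodes in total. A *hyperedge type* of order $m$ is a tuple $r=\langle r(1),\dots,r(m)\rangle$ of node types. Its possible hyperedges form the set $V^r=\prod_jV_{r(j)}$, on which $G=\prod_i\mathrm{Sym}(V_i)$ acts. Edge types are those of order two, and node attributes can be stored on their diagonals. A *mask* is a subset of $V^r$. It is *complete* if it equals $V^r$.

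A *commutative semiring* $S$ satisfies the axioms of a commutative ring with identity, including $0s=0$, except that negatives need not exist. We assume $0\ne1$. A semiring is *idempotent* if $1+1=1$, and *zerosumfree* if $a+b=0$ implies $a=b=0$. Classes I, II and III are defined by the table above.

Define
$$A_1(j)=2^j,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(j+1)=A_k(A_{k+1}(j)),$$
and $\alpha(n)=\min\{k\ge1:A_k(3)\ge n\}$. Logarithms have base two.

### 3.2 Equivariance over a Semiring

An $S$-linear map $L:S^{V^r}\to S^{V^{r'}}$ has the form $(LX)(y)=\sum_xL(y,x)X(x)$. It is equivariant exactly when
$$L(\pi y,\pi x)=L(y,x)\qquad\text{for all }\pi\in G.$$
Given nonempty masks $E\subseteq V^r$ and $F\subseteq V^{r'}$, the *masked layer* is the submatrix $L[F,E]$. Its size is $N=|E|+|F|$.

**Example 1.** *Suppose each of $n\ge2$ authors should receive the aggregate score of all other authors. The matrix $\bar I_n$ of this leave-one-out layer has zeros on the diagonal and ones elsewhere. Between vectors, the operations of EHGN give only the identity $I$ and the all-ones matrix $J$. The equation $\bar I_n=w_1I+w_2J$ forces $w_2=1$ and $w_1+1=0$, so it is solvable only in a ring.*

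*For maxima there is another method. Arrange the authors in a square grid, and pool each row and each column. For each row, pool the results of the other rows, and do the same for columns. Each author then combines two values. This takes three rounds and $O(n)$ work. Some scores are counted twice, which is harmless for the maximum but wrong for log-sum-exp.*

### 3.3 Pool-and-Broadcast Schemes

A *scheme with $\rho$ rounds* is a linear circuit with cells on levels $0,\dots,\rho$. Level $0$ consists of the inputs and level $\rho$ of the outputs. Each wire goes from a lower to a higher level and has a weight in $S$. Parallel wires are allowed. A cell pools the weighted values on its incoming wires and broadcasts their sum along its outgoing wires.

The *cost* is the number of wires. The $(y,x)$ entry of the computed matrix is the sum of the weights of all paths from $x$ to $y$, where weights multiply along a path.

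Schemes can be added by sharing inputs and outputs, and composed by concatenation. They can be transposed by reversing wires, and restricted by deleting inputs or outputs. A semiring homomorphism can be applied to all weights, so a scheme over $\mathbb N$ works over every $S$. Intermediate cells may depend on an auxiliary numbering of the nodes, as in Example 1, but the resulting matrix must be exactly $L[F,E]$.

### 3.4 Characterizing the Number of Rounds

**Theorem 3.1.** *Consider all equivariant $S$-linear layers between edge types of heterogeneous graphs, with arbitrary masks. The least number of rounds in which they can all be computed at cost $O(N)$ is $2$ in class I, $3$ in class II, and $(2+o(1))\alpha(N)$ in class III.*

*Proof.* Apply Theorem 4.1 with $h=2$. For the lower bounds, $\bar I_n$ is a layer with diagonal masks and $N=2n$, and $\alpha(2n)\le\alpha(n)+1$. □

## 4 Heterogeneous Hypergraphs

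Let $r,r'$ have orders $m,m'\le h$. The *pattern* of $(x,y)\in V^r\times V^{r'}$ is the partition of its $m+m'$ positions according to which hold the same node. For each pattern $P$ that occurs, let $M_P$ be the indicator matrix of the pairs with pattern $P$.

Every type-preserving partial bijection extends to an element of $G$. Hence two pairs lie in the same orbit exactly when they have the same pattern. Over any $S$, the equivariant maps are therefore precisely
$$L=\sum_Pw_PM_P,\qquad w_P\in S,\tag{1}$$
a sum with $O_h(1)$ terms. Each $M_P$ consists of two operations.

**Matching.** Call a block of $P$ shared, input-only or output-only according to the positions it contains. Discard the inputs and outputs whose internal equalities differ from those prescribed by $P$. Write each remaining input as $(z,x^\circ)$, listing the nodes in its shared and input-only blocks. Write each remaining output as $(z,y^\circ)$ in the same way. Grouping by $z$ gives sets $E_z$ and $F_z$ of tuples $x^\circ$ and $y^\circ$.

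**Disjoint pooling.** Let $D(y,x)=1$ if the tuples $x,y$ have no common node, and $D(y,x)=0$ otherwise. Apart from zero rows and columns,
$$M_P[F,E]=\bigoplus_zD[F_z,E_z],\qquad\sum_z(|E_z|+|F_z|)\le N.\tag{2}$$

Thus disjoint pooling restores completeness over every semiring. The main theorem says how efficiently the resulting layers can be evaluated.

**Theorem 4.1.** *Let $S$ be a commutative semiring. Let $L$ be an equivariant $S$-linear map between hyperedge types of orders $m,m'\le h$, and let $E,F$ be arbitrary masks.*

*(a) In class I, $L$ is a linear combination of extract–pool–broadcast–place maps, and $L[F,E]$ has a two-round scheme of cost $O_h(N)$.*

*(b) In class II, $L[F,E]$ has a three-round scheme of cost $O_h(N)$.*

*(c) For every $S$, $L[F,E]$ has a scheme with at most $2\alpha(N)+O_h(\alpha(\alpha(N)))$ rounds. Its cost is $O_h(N)$ if one mask is complete or $\min(m,m')\le2$. Otherwise its cost is $O_h(N(\log n)^{\min(m,m')-2})$.*

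*(d) These round counts are optimal already for $\bar I_n$. One round costs at least $n(n-1)$. Outside class I, two rounds cost at least $\frac12n\log n$. In class III, cost at most $Cn$ requires at least $2\alpha(n)-O_C(1)$ rounds.*

*None of the constants depends on $S$.*

*Proof.* Appendix A proves (a)–(c), and Appendix B proves (d). □

In each construction the wiring depends only on the types and masks. It can be reused when the features or the learned weights change.

## 5 Conclusions

Equivariant layers can all be evaluated at linear cost in boundedly many rounds exactly when the scalars split into a ring and an idempotent semiring. Max-plus layers need one round more than real layers. Exact log-sum-exp layers need an unbounded number, which we have determined asymptotically. We have not settled whether class III admits linear cost when both masks are arbitrary and both orders exceed two. Our bounds count semiring operations, and we have not measured practical running times.

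## References

M. Abo Khamis, H. Q. Ngo, D. Olteanu, and D. Suciu. Boolean tensor decomposition for conjunctive queries with negation. *ICDT*, 2019. arXiv:1712.07445.

M. Albooyeh, D. Bertolini, and S. Ravanbakhsh. Incidence networks for geometric deep learning. arXiv:1905.11460, 2019.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

Anonymous. Equivariant heterogeneous graph networks. Manuscript under double-blind review, n.d.

J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23, 1980.

A. K. Chandra, S. Fortune, and R. Lipton. Unbounded fan-in circuits and associative functions. *Journal of Computer and System Sciences*, 30, 1985.

D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.

C. Godfrey, M. G. Rawson, D. Brown, and H. Kvinge. Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208, 2023.

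G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 258, 1964.

S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science*, 9(1), 2013.

P. Kaski, M. Koivisto, and J. H. Korhonen. Fast monotone summation over disjoint sets. *IPEC*, 2012. arXiv:1208.0554.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

A. Kulikov, I. Mikhailin, A. Mokhov, and V. Podolskii. Complexity of linear operators. *ISAAC*, 2019. arXiv:1812.11772.

H. Maron, H. Ben-Hamu, N. Shamir, and Y. Lipman. Invariant and equivariant graph networks. arXiv:1812.09902, 2018.

P. Pudlák. Communication in bounded depth circuits. *Combinatorica*, 14, 1994.

B. Smets et al. Semiring activation in neural networks. arXiv:2405.18805, 2024.

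L. G. Valiant. Negation is powerless for Boolean slice functions. *SIAM Journal on Computing*, 15, 1986.

A. C. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

## A Proof of Theorem 4.1: Upper Bounds

We may assume $h\ge2$.

### A.1 Rings

Let $C_P(y,x)=1$ if the nodes of $(x,y)$ agree within each block of $P$, and $C_P(y,x)=0$ otherwise. Then $C_P=\sum_QM_Q$, summed over the occurring patterns $Q$ that coarsen or equal $P$. This system is unitriangular, so each $M_P$ is an integer combination of the $C_Q$.

The map $C_P$ extracts the input hyper-diagonal of $P$, pools the input-only blocks, broadcasts over the output-only blocks, and places the result on the output hyper-diagonal. To compute it on masks, use one intermediate cell for each assignment of nodes to the shared blocks. Each input and each output has at most one wire. Together with (1), this proves (a). □

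### A.2 Idempotent Semirings

Suppose first that $S$ is idempotent. By (1) and (2), it suffices to compute $D[F,E]$ for nonempty sets of tuples of length at most $h$. Put $N=|E|+|F|$, so that at most $hN$ nodes occur.

Let $\mu=\max\{2h^3,\lceil(hN)^{1/(2h)}\rceil\}$ and choose a prime $\ell\in[\mu,2\mu]$. Give the nodes $v$ distinct polynomials $f_v$ over $\mathbb F_\ell$ of degree less than $2h$. Fix $\Lambda\subseteq\mathbb F_\ell$ of size $2h^3$, and put
$$c_\lambda(x)=\{f_v(\lambda):v\text{ occurs in }x\}\qquad(\lambda\in\Lambda).$$
If $x$ and $y$ share a node, then $c_\lambda(x)$ meets $c_\lambda(y)$ for every $\lambda$. Otherwise this happens for at most $h^2(2h-1)<|\Lambda|$ values of $\lambda$.

On each of levels 1 and 2, create a cell $(\lambda,K)$ for every $\lambda\in\Lambda$ and every $K\subseteq\mathbb F_\ell$ with $|K|\le h$. Add the following wires, all of weight one:

- from input $x$ to $(\lambda,c_\lambda(x))$ on level 1;
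- from $(\lambda,K)$ on level 1 to $(\lambda,K')$ on level 2, whenever $K\cap K'=\emptyset$;
- from $(\lambda,c_\lambda(y))$ on level 2 to output $y$.

There is a path from $x$ to $y$ exactly when $D(y,x)=1$. By idempotence, the scheme computes $D[F,E]$. Its cost is at most $2h^3(N+(\ell+1)^{2h})=O_h(N)$.

For a product of a ring and an idempotent semiring, construct a scheme for each component of $L$. Embed their weights as $(w,0)$ and $(0,w)$ respectively, and add the two schemes. This proves (b). □

### A.3 Arbitrary Semirings

We construct schemes for disjoint pooling over $\mathbb N$. Here $N$ is the size of the original masked layer. Call a scheme *shallow* if it has at most $2\alpha(N)+O_h(\alpha(\alpha(N)))$ rounds. Adding $O_h(1)$ rounds preserves this property.

**Lemma A.1.** *(a) The matrix $\bar I_v$ has a scheme with at most $2\alpha(v)$ rounds and cost at most $32v$.*

*(b) If $p\le h$ and $v_1,\dots,v_p\le N$, then $\bar I_{v_1}\otimes\dots\otimes\bar I_{v_p}$ has a shallow scheme of cost $O_h(v_1\cdots v_p)$.*

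*Proof.* (a) We show by induction on $k$, and then on $j$, that $2k$ rounds and cost $8(j+1)v$ suffice whenever $v\le8A_k(j)$. The claim follows with $j=3$ and $k=\alpha(v)$.

For $j=0$, use direct wires. For $j>0$, put $b=A_k(j-1)$. By induction we may assume $v>8b$. Split the indices into $g=\lceil v/(8b)\rceil\le v/(4b)$ blocks of size at most $8b$. The contributions within blocks take $2k$ rounds and cost at most $8jv$.

For the contributions between blocks, pool each block, apply $\bar I_g$, and broadcast back. Pooling and broadcasting cost $2v$. If $k=1$, then $g=2$ and each pool is sent straight to the other block. If $k>1$, then $g\le v\le8A_{k-1}(b)$, so $\bar I_g$ takes $2k-2$ rounds and costs at most $8(b+1)g\le4v$. Adding the two schemes completes the induction.

(b) Put $k=\alpha(N)$. Split the $i$th index set into $g_i=\lceil v_i/k\rceil$ blocks of size at most $k$. Write $\bar I_{v_i}=B_i+Q_i$ for the parts within and between blocks. By (a), $B_i$ takes $2\alpha(k)$ rounds and costs at most $32v_i$.

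If $v_i\le k$, then $Q_i=0$. Otherwise $g_i\le2v_i/k$. Place the outputs of the scheme for $\bar I_{g_i}$ on level $2k$, and subdivide its wires so that each spans one level. The cost becomes at most $64kg_i\le128v_i$. Hence $Q_i$ is a product of $2k+2$ matrices with at most $130v_i$ nonzero entries in total.

Taking Kronecker products factor by factor, any $\bigotimes_{i\in K}Q_i$ with $K\ne\emptyset$ takes $2k+2$ rounds and costs at most $\prod_{i\in K}130v_i$. Now expand $\bigotimes_i(B_i+Q_i)$ into $2^p$ terms. In each term, apply the $B_i$ one axis at a time, and then all the $Q_i$ together. This takes at most $2p\alpha(k)+2k+2$ rounds at the stated cost. □

A *pool system* on a finite set $W$ is a family of subsets, called pools, together with a shallow scheme computing the sum of the inputs in each pool. For $U\subseteq W$, let $\operatorname{len}(U)$ be the least number of disjoint pools whose union is $U$.

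Given a map $W\to W'$, a system on $W'$ pulls back to one on $W$. Summing the fibres adds one round and $|W|$ wires. The systems below are random, and their bounds on cost and rounds hold for every outcome.

**Lemma A.2.** *Let $W=W_1\times\dots\times W_p$, where $1\le p\le h$ and $1\le|W_i|\le N$. There is a random pool system on $W$ of cost $O_h(|W|)$ such that, for all $T_i\subseteq W_i$,*
$$\mathbb E\operatorname{len}\Big(\prod_i(W_i\setminus T_i)\Big)\le\prod_i3(|T_i|+1)^2.$$

*Proof.* First let $p=1$, and put $s=\lceil|W|^{1/4}\rceil$. Inject $W$ uniformly at random into $s^4\le16|W|$ slots. Divide the slots into $s^2$ blocks of $s^2$ slots each, and the blocks into $s$ groups of $s$ consecutive blocks. Use two kinds of pools:

1. singletons, runs of consecutive blocks within one group, and runs of consecutive whole groups;
2. blocks with one element removed.

Pools of the first kind can be computed from the inputs and the block sums. This takes two rounds and $O(s^4)$ wires in all. Pools of the second kind are computed by a direct sum of leave-one-out matrices.

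Let $T\subseteq W$ have size $t$. The blocks that avoid $T$ form at most $t+1$ runs, each a disjoint union of at most three pools. A block that meets $T$ once needs one pool. A block that meets $T$ more than once needs at most $s^2$ singletons. Two given elements share a block with probability at most $s^{-2}$. Therefore
$$\mathbb E\operatorname{len}(W\setminus T)\le3(t+1)+t+\binom t2\le3(t+1)^2.$$

For general $p$, choose the families independently and take products of pools. Independence gives the bound on the expectation. To compute the sums, treat in parallel the $2^p$ ways of choosing a kind for each axis. Process the axes of the first kind in turn. Each takes two rounds and enlarges the array by at most a constant factor. The remaining map is a direct sum of Kronecker products covered by Lemma A.1(b). □

The next lemma removes the product assumption in two dimensions.

**Lemma A.3.** *Let $E\subseteq W_1\times W_2$ with $1\le|E|\le N$. There is a random pool system on $E$ of cost $O_h(|E|)$ such that, whenever $|T|,|U|\le h$, the set*
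$$E_{T,U}=\{(a,b)\in E:a\notin T,\ b\notin U\}$$
*satisfies $\mathbb E\operatorname{len}(E_{T,U})=O_h(1)$.*

*Proof.* View $E$ as a set of matrix entries, and discard empty rows and columns. Each use of Lemma A.2 has fresh randomness.

*Step 1: columns of similar size.* Suppose every column has between $\Delta$ and $2\Delta$ entries, for an integer $\Delta\ge1$. Give each row $a$ an independent uniform bucket $\beta(a)\in[\Delta]$. Apply Lemma A.2 to each of the following:

1. the full array $[\Delta]\times W_2$, pulled back along $(a,b)\mapsto(\beta(a),b)$;
2. the set of rows in each nonempty bucket, pulled back to their entries;
3. the set of entries in each row.

Since $\Delta|W_2|\le|E|$, the total cost is $O_h(|E|)$.

Fix $T$ and $U$. The first system partitions the part of $E_{T,U}$ outside the buckets $\beta(T)$ into $O_h(1)$ pools in expectation. Let $T'$ consist of the rows outside $T$ that lie in these buckets and meet a column of $U$.

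Within these buckets, every row outside $T\cup T'$ belongs entirely to $E_{T,U}$. Conditional on $\beta$, the second systems cover those rows with at most $3h(h+|T'|+1)^2$ disjoint pools in expectation. The third systems cover the required part of each row of $T'$ with at most $3(h+1)^2$ disjoint pools in expectation.

Conditional on the buckets of the rows in $T$, the number $|T'|$ is a sum of at most $2h\Delta$ independent indicators, each of mean at most $h/\Delta$. Its mean is at most $2h^2$, and its second moment is at most $2h^2+4h^4$. This proves the lemma in the present case.

*Step 2: few columns.* If there are $c$ columns, we obtain the required expectation at cost $O_h(|E|+c2^c)$. Group together the rows that have the same set of occupied columns. The entries of each group form a full rectangle, to which we apply Lemma A.2. We also apply it to the full array of groups by columns, which has at most $c2^c$ cells, and pull back to $E$.

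The last system handles all groups that avoid $T$. At most $h$ groups meet $T$, and each is handled by its own system.

*Step 3: the general case.* Put a column in band $j$ if its number of entries lies in $[2^j,2^{j+1})$. Apply Step 1 to each band.

Next, let $E'$ be the image of $E$ when each column is replaced by its band. Then $|E'|\le|E|$, and $E'$ has at most $1+\log|E|$ columns. Split these into two sets of at most $1+\frac12\log|E|$ columns, apply Step 2 to each, and pull back to $E$. Here $c2^c=O(|E|)$, so the total cost is $O_h(|E|)$.

Let $U'$ be the set of bands that meet $U$, so $|U'|\le h$. Within these bands, use the systems from Step 1. The rest of $E_{T,U}$ is the preimage of $E'_{T,U'}$, which the two systems from Step 2 handle. □

*Proof of (c).* The transpose of an equivariant matrix is equivariant, so we may exchange the roles of the two masks. By (1) and (2), it suffices to treat each $D[F_z,E_z]$. The tuples in $E_z$ have a common length $p\le m$, and the case $p=0$ is a single broadcast.

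Suppose $p\in\{1,2\}$. Apply Lemma A.2 or A.3 to $E_z$. The inputs disjoint from a given output are obtained by excluding at most $h$ values on each axis. Wire each output to a shortest partition of this set into pools. The expected cost is $O_h(|E_z|+|F_z|)$, so some outcome achieves this bound.

Suppose instead that $E$ is complete. Enlarge $E_z$ to the full product of the node sets of the input-only blocks. Over all $z$, these products have total size at most $|V^r|=|E|$. Apply Lemma A.2, wire the outputs in the same way, and delete the added inputs.

In the remaining case, assume $m\le m'$ and use the range-tree recursion of Bentley (1980) to reduce $p\ge3$ to $p-1$. Order the nodes. For each dyadic interval, pool out the last coordinate of those inputs whose last node lies in the interval. Each input contributes to $O(\log n)$ subproblems.

The complement of an output's nodes is a disjoint union of $O_h(\log n)$ dyadic intervals. Assign the output to these subproblems and add their answers. This reduction adds two rounds and multiplies the total size by $O_h(\log n)$, while each subproblem still has at most $N$ inputs. After $p-2$ reductions, the case $p=2$ applies. □

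## B Proof of Theorem 4.1: Lower Bounds

A one-round scheme needs a wire for every nonzero entry, which proves the first claim of (d).

An *ideal* of a semiring is an additive submonoid closed under multiplication by arbitrary elements. By Zorn's lemma, every proper ideal lies in a maximal ideal $\mathfrak p$. Such an ideal is prime. Indeed, if $a,b\notin\mathfrak p$, then $1=u+sa=u'+s'b$ with $u,u'\in\mathfrak p$, and multiplying these expressions shows that $ab\notin\mathfrak p$.

### B.1 Removing the Ring Part

**Lemma B.1.** *If $S$ is not a ring, it has a zerosumfree quotient in which $0\ne1$. If $S$ is in class III, then also $1+1\ne1$ in this quotient.*

*Proof.* The elements that have additive inverses form an ideal $K$, which is also an additive group. Identify $a$ with $b$ when $a\in b+K$. This is a congruence. The quotient is zerosumfree, because $a+b\in K$ implies $a,b\in K$. It satisfies $0=1$ only if $1\in K$, that is, only if $S$ is a ring.

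Suppose $1+1=1$ in the quotient. Then $1+1=1+e$ in $S$ for some $e\in K$. Put $f=1+(-e)$, so that $e+f=1$ and $f+f=f$. The element $ef$ has an additive inverse and satisfies $ef+ef=ef$, so $ef=0$.

It follows that $e^2=e$ and $f^2=f$, and that $s\mapsto(es,fs)$ is an isomorphism from $S$ to $eS\times fS$. The first factor is a ring and the second is idempotent. Thus $S$ is not in class III. □

Schemes pass to quotients, so from now on $S$ is zerosumfree. In a scheme for $\bar I_n$, every path from input $x$ to output $x$ then has weight zero.

### B.2 Two Rounds

Take a two-round scheme for $\bar I_n$ and delete all wires whose weights lie in a fixed maximal ideal $\mathfrak p$. By primality, no path from $x$ to $x$ survives. For $x\ne y$ some path survives, since the path weights sum to $1\notin\mathfrak p$.

Each middle cell now has disjoint sets $X_j,Y_j\subseteq[n]$ of input and output neighbours. Each direct wire gives such a pair of singletons. The rectangles $X_j\times Y_j$ cover all pairs of distinct indices, and $\sum_j(|X_j|+|Y_j|)$ is at most twice the cost.

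We finish with the argument of Hansel (1964). Let $c_x$ count the $j$ for which $x\in X_j\cup Y_j$. Independently for each $j$, delete either $X_j$ or $Y_j$ with equal probability. At most one index survives, so $\sum_x2^{-c_x}\le1$. Convexity gives $\sum_xc_x\ge n\log n$, which proves the second claim of (d). □

### B.3 A Rank Bound

Over the Boolean semiring, $\bar I_u$ is a sum of $O(\log u)$ rank-one matrices. The next lemma shows that, among zerosumfree semirings, a saving of this kind requires idempotence.

**Lemma B.2.** *Let $S$ be commutative and zerosumfree, with $1+1\ne1$. If*
$$\bar I_u(y,x)=\sum_{j=1}^ca_j(y)b_j(x)\qquad\text{for all }x,y\in[u],$$
*then $c\ge u-1$.*

*Proof.* Put $w_j(y,x)=a_j(y)b_j(x)$, and let $S_0$ be the subsemiring generated by these elements. They satisfy
$$w_j(y,x)\,w_j(y',x')=w_j(y,x')\,w_j(y',x).\tag{3}$$
Since $S$ is zerosumfree, $w_j(x,x)=0$. Thus every generator $w$ has a complement $w'\in S_0$ with $w+w'=1$. Products of elements with complements also have complements. Consequently, for every $t\in S_0$ there are $t'\in S_0$ and $k\in\mathbb N$ with $t+t'=k\cdot1$.

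*Case 1: no $t\in S_0$ satisfies $t+1=t$.* The ring of formal differences of $S_0$ is then nonzero, so $S_0$ has a homomorphism to a field. By (3), the image of each matrix $w_j$ has rank at most one. The images sum to $J-I$, which has rank at least $u-1$ over every field.

*Case 2: some $t\in S_0$ satisfies $t+1=t$.* Adding $t'$ shows that $(k+1)\cdot1=k\cdot1$ for some integer $k$, which we may take to be at least two. All integers from $k$ onwards therefore coincide in $S_0$. Consider
$$Z=\{z\in S_0:1+z=1\}.$$
This set contains zero and is closed under addition. If $z\in Z$ and $w$ is a generator, then
$$1+wz=w(1+z)+w'=1.$$
Hence $Z$ is an ideal. It is proper because $1+1\ne1$. Choose a prime ideal $\mathfrak p\supseteq Z$ of $S_0$.

Fix $x\ne y$ and $i\ne j$. In $\mathbb N[\xi_1,\dots,\xi_c]$, put $\sigma=\xi_1+\dots+\xi_c$. Every monomial of $\xi_i\xi_j\sigma^{k-2}$ has degree $k$ and contains at least two variables. Its multinomial coefficient in $\sigma^k$ is therefore at least $k$. So the polynomials
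$$\sigma^k\qquad\text{and}\qquad\sigma^k+\xi_i\xi_j\sigma^{k-2}$$
have the same coefficients in $S_0$. Substituting $\xi_l=w_l(y,x)$ gives $1=1+w_i(y,x)w_j(y,x)$. Thus $w_i(y,x)w_j(y,x)\in\mathfrak p$.

By primality, at most one of $w_1(y,x),\dots,w_c(y,x)$ lies outside $\mathfrak p$. At least one does, because their sum is $1$. Define real matrices by $R_j(y,x)=1$ if $w_j(y,x)\notin\mathfrak p$, and $R_j(y,x)=0$ otherwise. Then $\sum_jR_j=J-I$.

The indicator of the complement of a prime ideal is multiplicative. By (3), each $R_j$ therefore has real rank at most one, and again $c\ge u-1$. □

For $U\subseteq[n]$, a *$U$-link* is a path from an input $x\in U$ to an output $y\in U$ with $y\ne x$. Let $\nu(U)$ be the largest number of $U$-links no two of which share a cell. We claim that, over a semiring as in Lemma B.2, every $\rho$-round scheme for $\bar I_n$ satisfies
$$(\rho+1)\,\nu(U)\ge|U|-1.\tag{4}$$

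The cells on a largest family of disjoint links form a set $K$ of size at most $(\rho+1)\nu(U)$, and $K$ meets every $U$-link. For $z\in K$, let $b_z(x)$ be the total weight of the paths from $x$ to $z$ that meet $K$ only at $z$. Let $a_z(y)$ be the total weight of the paths from $z$ to $y$. Paths of length zero have weight one.

Split each path that meets $K$ at its first cell in $K$. This shows that $\sum_{z\in K}a_z(y)b_z(x)=1$ for distinct $x,y\in U$. For $x=y$ the sum is zero, since every contributing path has weight zero. Lemma B.2 now gives (4).

### B.4 Few Rounds Give Few Links

Induction on the definition of $A_k$ gives
$$A_k(2)=4,\qquad A_k(j+1)\ge2A_k(j),\qquad A_{k+1}(j)\ge A_k(j)\ge2^j.$$
In particular, $A_{l+1}(3)=A_l(4)\ge2A_l(3)$, so $A_l(3)\ge2^{l+2}$. Hence
$$A_{l+2}(3)=A_{l+1}(4)=A_l(A_{l+1}(3))\ge A_l(2^{l+3}).\tag{5}$$

Let $U_t\subseteq[n]$ contain each index independently with probability $1/t$.

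**Lemma B.3.** *Let $k\ge1$ and $a\ge13$ be integers. Consider any scheme whose inputs and outputs are indexed by $[n]$, with at most $2k-1$ rounds and at most $an$ wires. There is an integer $t$ with $1\le t\le A_k(a^3)$ and*
$$\mathbb E\,\nu(U_t)\le\frac n{at}.$$

*Proof.* We use induction on $k$, for all $a$ simultaneously. For $k=1$, a link is a wire whose ends have distinct indices. Thus $\mathbb E\,\nu(U_t)\le an/t^2$, and $t=a^2$ works.

Now consider a scheme with at most $2k+1$ rounds, and place its outputs on level $2k+1$. Call the cells on levels $1$ and $2k$ *boundary cells*. The *outer wires* of such a cell are its incoming wires if it is on level $1$, and its outgoing wires if it is on level $2k$. There are at most $an$ outer wires in total.

Put $\theta_i=A_{k+1}(a+3i)$ for $0\le i\le4a^2$. For some $i<4a^2$, the boundary cells whose number of outer wires lies in $(\theta_i,\theta_{i+1}]$ have at most $n/(4a)$ outer wires altogether. Call these cells *medium*. Call the boundary cells below this range *light*, and those above it *heavy*.

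Delete the medium and heavy cells, and bypass the light ones. That is, form a scheme on the non-boundary cells with one wire for each path between them whose interior consists of light cells. Such a path is an old wire, extended by an outer wire at each end that is a boundary cell. The new scheme therefore has at most $a'n$ wires, where $a'=a\theta_i^2$, and it has $2k-1$ rounds.

By induction, there is $t\le A_k(a'^3)$ for which the new scheme has, in expectation, at most $n/(a't)\le n/(4at)$ disjoint $U_t$-links. Since $\theta_i\ge2^a$, we have
$$a'^3\le\theta_i^9\le2^{\theta_i}\le A_k(\theta_i).$$
Thus $t\le z$, where $z=A_k(A_k(\theta_i))\ge\theta_i\ge4a^2$. It follows that
$$4a^2t\le z^2\le2^z\le A_k(z)=\theta_{i+1}.\tag{6}$$
In particular, $t\le A_{k+1}(a+12a^2)\le A_{k+1}(a^3)$.

Finally, divide a largest family of disjoint $U_t$-links in the original scheme into three parts.

- Links that avoid all medium and heavy cells give disjoint links in the new scheme. Their expected number is at most $n/(4at)$.
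- Links through a medium cell use distinct outer wires of medium cells, and the input or output of each such wire has its index in $U_t$. Their expected number is at most $n/(4at)$.
- The remaining links pass through distinct heavy cells. There are at most $an/\theta_{i+1}\le n/(4at)$ heavy cells, by (6).

The sum of the three bounds is less than $n/(at)$. □

*Proof of the last claim of (d).* Let $S$ be in class III, and suppose $\bar I_n$ has a $\rho$-round scheme of cost at most $Cn$. By Lemma B.1 we may pass to a quotient over which (4) holds. Put
$$k=\lceil(\rho+1)/2\rceil,\qquad a=\max\{13,\lceil C\rceil,4k\}.$$
Take $t$ from Lemma B.3 and average (4) over $U_t$:
$$\frac nt-1\le2k\cdot\frac n{at}\le\frac n{2t}.$$
Hence $n\le2t\le2A_k(a^3)\le A_k(a^3+1)$.

Choose an integer $c\ge0$, depending only on $C$, such that $2^{k+c+3}>a^3$ for every $k\ge1$. By (5),
$$n\le A_{k+c}(2^{k+c+3})\le A_{k+c+2}(3).$$
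Therefore $\alpha(n)\le k+c+2$, and $\rho\ge2k-2\ge2\alpha(n)-2c-6$. □
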